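# A Shared Clock Makes Large One-Bit Ring Teams Universal Exactly When Their Size Is Prime

Claude

*Autonomous unpublished manuscript*

## Abstract

A centralized teacher sees the whole state, while a deployed agent sees only its neighbors. One way to narrow this gap is to switch among simple local rules on a shared clock. We determine when such switching closes the gap entirely. In our model, $n$ anonymous agents on an oriented ring each hold one bit. At every step, all agents overwrite their bits using the same nearest-neighbor Boolean rule, chosen by the clock. For all sufficiently large $n$, we prove that every rotation-invariant binary decision can be executed as an exact consensus if and only if $n$ is prime. At these prime sizes nine of the 256 rules suffice, and the hardest decisions take $2^{\Theta(n)}$ steps. At the same sizes, every rotation-equivariant map from non-consensus states to non-consensus states can be imitated with exponentially small error under any given input distribution. The main step shows that five local rules generate every even permutation of the nonconstant binary necklaces of large prime length.

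## 1 Introduction

Imitation under decentralized information can fail for two reasons. The learner may select the wrong protocol, or no available protocol may reproduce the teacher. Anonymous (2027) addresses the first failure by selecting from a portfolio of local rules composed by shared-clock switching. The second failure enters that paper's guarantee as an approximation term.

Its ring experiments suggest that switching is powerful. One switch between nearest-neighbor rules reaches consensus on every tested ring, except from certain periodic states. This raises the question of how much of a centralized teacher the clock can recover if the number of switches is unrestricted.

Anonymous agents must treat rotated states alike, and one would expect many further restrictions. The agents have no leader, random bits or spare memory. The input fills their entire state, and every instruction acts at all positions at once. On the infinite line, the only reversible nearest-neighbor binary rules are shifts and their complements.

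On large rings of prime size, however, rotation symmetry is the only restriction on consensus decisions. We make three contributions, each for sufficiently large $n$.

1. We prove that five local rules generate at least the alternating group on the nonconstant necklaces of prime length $n$.
2. We show that shared-clock protocols execute every rotation-invariant binary decision exactly when $n$ is prime. The worst-case length is then $2^{\Theta(n)}$.
3. For prime $n$, we approximate equivariant teachers that prescribe individual actions, provided their inputs and outputs are non-consensus states.

## 2 Related Work

**Temporal composition of local rules.** No single binary cellular automaton computes majority on all rings (Land & Belew, 1995), but two nearest-neighbor rules applied in succession do (Fukś, 1997). Rule sequences also solve parity (Lee et al., 2001) and modular counting problems (Martins & de Oliveira, 2016). Lee et al. ask about the other binary digits of the number of ones. These are the closest earlier results, and each treats a particular task. Our theorem covers all rotation-invariant tasks at large prime sizes, though without their polynomial running times.

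**Universality and transitivity.** Other universality results use individually addressed updates (Salo, 2018) or additional cell states (Bacquey, 2014). Salo (2019) constructs a finitely generated group of reversible automata that acts highly transitively on finite configurations up to shift. We borrow the general idea of using oppositely moving particles, but a ring need not offer blank space, and our rules are prescribed. Castillo-Ramirez & Gadouleau (2017) show that rules with proper neighborhoods never generate all equivariant maps of a ring. Some restriction on the teachers is therefore necessary.

**The map χ.** Four of our five reversible rules are symmetric versions of the map χ used in Keccak. It is invertible on odd rings (Daemen, 1995), and its iterates are described by polynomial multiplication (Schoone & Daemen, 2024; Kriepke & Kyureghyan, 2024). Lemma 1 restates that description. Our analysis concerns the group that χ generates together with its symmetric versions and one linear rule.

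## 3 Problem Setup

A state is a word $x\in\{0,1\}^{\mathbb Z_n}$, and bits are added modulo two. A *necklace* is a state up to rotation. Let $\Omega$ be the set of nonconstant necklaces and $N=|\Omega|$. For prime $n$ we have $N=(2^n-2)/n$.

**Definition 1 (Atoms and schedules).** *An atom is a map $f(x)_i=\phi(x_{i-1},x_i,x_{i+1})$ with $\phi:\{0,1\}^3\to\{0,1\}$. A schedule is a finite sequence of atoms, applied in order and chosen independently of the state.*

We refer to the 256 atoms by their Wolfram numbers.

**Definition 2 (Completeness).** *A decision teacher is a rotation-invariant function $h:\{0,1\}^{\mathbb Z_n}\to\{0,1\}$. A schedule executes $h$ if it sends every $x$ to the constant state with value $h(x)$. The size $n$ is complete if every decision teacher is executed by some schedule.*

**Proposition 1 (Composite obstruction).** *No sufficiently large composite $n$ is complete.*

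The proof examines the first step that loses information. For odd composite $n$, that step merges two states that a suitable teacher distinguishes. For even $n$, too few reversible schedules exist to prepare for it. Appendix A contains all proofs.

## 4 Method

Our schedules alternate two operations. Reversible atoms rearrange the possible states, and an irreversible atom then merges states on which the teacher agrees.

### 4.1 Reversible control

Define

$$
\begin{aligned}
a(x)_i&=x_i+(1+x_{i+1})x_{i+2}, & a'(x)_i&=x_i+(1+x_{i-1})x_{i-2},\\
b(x)_i&=x_i+x_{i+1}(1+x_{i+2}), & b'(x)_i&=x_i+x_{i-1}(1+x_{i-2}),
\end{aligned}
$$

and $\theta(x)_i=x_{i-1}+x_i+x_{i+1}$. Up to rotation, $a,a',b,b',\theta$ are rules 210, 154, 180, 166 and 150. They fix both constant states and are bijective for primes $n\ge5$. Let $G$ be the group they generate on $\Omega$. Since $G$ is finite, each of its elements is realized by a schedule.

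**Theorem 1 (Alternating control).** *For every sufficiently large prime $n$, the group $G$ contains $\mathrm{Alt}(\Omega)$. Every element of $G$ is realized by a schedule of length $2^{O(n)}$ in these five rules.*

*Sketch.* The map $\rho=a'a^{-1}$ transports the parities of the gaps between ones while nearly preserving their lengths. Combined with $a^{-1}$, it widens any gap unless the whole ring obeys one of two parity patterns. Particle collisions break those patterns, which gives transitivity. A power of $a$ that detects long regular regions gives primitivity. Finally, a power of $\rho$ moves too few necklaces to lie in any primitive group that omits the alternating group.

### 4.2 Exact characterization

**Theorem 2 (Prime completeness).** *A sufficiently large $n$ is complete if and only if it is prime. For such primes, every decision teacher is executed in $2^{O(n)}$ steps using only rules*

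$$51,\ 60,\ 150,\ 154,\ 166,\ 180,\ 184,\ 210,\ 232.$$

*Some decision teacher requires at least $(2^n-2)/(8n)$ steps, even if all atoms are allowed.*

*Sketch.* Rule 184 has small fibers and many singleton fibers. Theorem 1 can therefore arrange the states so that no fiber contains conflicting decisions. Repeating this leaves one nonconstant necklace per decision, and local majority finishes.

**Corollary 1 (No approximation gap).** *Let $n$ be a sufficiently large prime. Suppose the conditional expected utility of each binary team decision, given the initial state, is rotation invariant. Then some schedule always reaches consensus and attains the optimal centralized value.*

### 4.3 Teachers with individual actions

**Theorem 3 (Agentwise imitation).** *There is $c>0$ with the following property for every sufficiently large prime $n$. Let $T$ map nonconstant states to nonconstant states and commute with rotation. For every distribution $\mu$ on nonconstant states, some schedule $\pi$ satisfies*

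$$\Pr_{x\sim\mu}[\pi(x)\ne T(x)]\le 2^{-cn}.$$

*Sketch.* Reversible schedules also control the rotation of individual necklaces. Rule 120 is injective outside an exponentially small fraction of states. Giving up the least likely inputs makes room to merge the others one pair at a time.

## 5 Conclusion

On large prime rings, one bit per agent and a shared clock suffice to reproduce every rotation-invariant centralized decision. On large composite rings, some such decisions remain out of reach for any number of switches.

## References

Anonymous. Team calibration for multi-agent imitation under decentralized information. Under review at ICLR, 2027.

L. Babai. On the order of uniprimitive permutation groups. *Annals of Mathematics*, 113, 1981.

L. Babai, R. Beals, and Á. Seress. On the diameter of the symmetric group: polynomial bounds. In *SODA*, 2004.

N. Bacquey. Complexity classes on spatially periodic cellular automata. In *STACS*, 2014.

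A. Castillo-Ramirez and M. Gadouleau. Cellular automata and finite groups. arXiv:1610.00532, 2017.

J. Daemen. *Cipher and Hash Function Design*. PhD thesis, KU Leuven, 1995.

J. D. Dixon and B. Mortimer. *Permutation Groups*. Springer, 1996.

H. Fukś. Solution of the density classification problem with two cellular automata rules. *Physical Review E*, 55:R2081, 1997.

G. A. Hedlund. Endomorphisms and automorphisms of the shift dynamical system. *Mathematical Systems Theory*, 3, 1969.

B. Kriepke and G. Kyureghyan. Algebraic structure of the iterates of χ. In *CRYPTO*, 2024.

M. Land and R. K. Belew. No perfect two-state cellular automata for density classification exists. *Physical Review Letters*, 74:5148, 1995.

K. M. Lee, H. Xu, and H. F. Chau. Parity problem with a cellular automaton solution. *Physical Review E*, 64, 2001.

C. L. M. Martins and P. P. B. de Oliveira. Computing modulo-n by composing cellular automata rules. *Fundamenta Informaticae*, 2016.

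J. Myhill. The converse of Moore's Garden-of-Eden theorem. *Proceedings of the AMS*, 14, 1963.

V. Salo. Universal gates with wires in a row. arXiv:1809.08050, 2018.

V. Salo. Transitive action on finite points of a full shift and a finitary Ryan's theorem. *Ergodic Theory and Dynamical Systems*, 39, 2019.

J. Schoone and J. Daemen. The state diagram of χ. *Designs, Codes and Cryptography*, 92, 2024.

S. Wolfram. *A New Kind of Science*. Wolfram Media, 2002.

## A Theorem Proofs

### A.1 Structure of the reversible atoms

In this subsection $n$ is odd and states are nonconstant. Complementing all bits conjugates $a,a'$ to $b,b'$. Reflection conjugates $a,b$ to $a',b'$. Products act from right to left.

We use the following terms.

- A *gap* is the distance from a one to the next one. A gap of length $g$ has *width* $\lceil g/2\rceil$.
- A one is a *mark* if the gap after it is odd. We write $r$ for the number of ones and $w$ for the number of marks. Since $n$ is odd, $w$ is odd.
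- A *block* consists of the cells after one mark, up to and including the next mark. Its ones form a *cluster*, which is odd or even according to its size.

A block ending at the mark $p$ has $2L+1$ cells, and we call $L$ its *order*. Its ones lie at even distances from $p$, so it is encoded by

$$P=\sum_{j=0}^{L}x_{p-2j}X^j\in\mathbb F_2[X],\qquad P(0)=1.$$

**Lemma 1 (Block multiplication).** *The map $a$ preserves all blocks and multiplies each block polynomial by $1+X$ modulo $X^{L+1}$. In particular, $a$ is bijective.*

*Proof.* For $1\le j\le L$, cell $p-2j$ is followed by a zero, so $x_{p-2j+2}$ is added to it. No other cell of the block is followed by 01, so no other cell changes. The marks therefore remain the same. □

Thus $a',b,b'$ are bijective too. The map $\theta$ is bijective when $3\nmid n$, because $1+X+X^2$ is then coprime to $X^n-1$.

**Lemma 2 (Parity transport).** *Up to rotation, $\rho=a'a^{-1}$ preserves the cyclic sequence of gap widths. Each mark followed by an odd cluster passes to the preceding one, and the other marks stay. Moreover:*

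*(a) $\rho^{wr}$ fixes the necklace. If there is an odd cluster, every mark visits every one under iteration.*

*(b) $\rho$ fixes the necklace if all clusters are even or all gaps are odd.*

*(c) A cluster of size at least three always keeps size at least three. If all clusters have size at most two, $\rho$ shifts the sequence of gap parities two places to the left.*

*Proof.* Let $y=a(x)$. Then

$$a'(x)_{i+2}=y_i+x_ix_{i+1}+x_{i+1}x_{i+2}.$$

So, up to rotation, $\rho$ flips cells $p-1$ and $p$ of $y$ whenever $x_p=x_{p+1}=1$. This condition says that $p$ is a mark and the next block of $x$ has top coefficient one. By Lemma 1, it is equivalent to $p$ being a mark of $y$ followed by an odd cluster.

Each such one therefore moves one cell left. If the preceding one is a mark, it is followed by a singleton cluster and also moves. Hence the only changes to gaps are that an odd gap grows by one or an even gap shrinks by one. Widths are preserved, and marks pass as stated.

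Let $c_i$ be the cluster sizes and $e_i\in\{0,1\}$ their parities. The new sizes are $c_i+e_i-e_{i+1}$. Thus $\lceil c_i/2\rceil$ is preserved and $(e_i)$ shifts cyclically. In $w$ steps, every mark passes $\sum_i e_i$ times. This proves (a), (b) and the first part of (c).

Finally, suppose all clusters have size at most two. If the ones numbered $j,j+1$ form a cluster, the mark on $j-1$ stays and its new cluster is $\{j-2,j-1\}$. Each unmarked position therefore shifts two places left. □

Point at one gap $g_0$, and index all gaps periodically from left to right as $(g_j)_{j\in\mathbb Z}$. The *depth* of the pointed gap is the least $j\ge1$ with $g_j$ odd. The pointed gap is *blocked* if it has one of two types:

- **Type O:** $g_j$ is odd for every odd $j$.
- **Type E:** $g_j$ is even for every even $j$.

In type O, clusters have size at most two. In type E, no two consecutive gaps are odd, so 111 does not occur.

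**Lemma 3 (Widening).** *Let the pointed gap of $x$ have width $W$.*

*(a) If its depth is even, $a^{-1}x$ has a gap of width at least $W+1$. If its depth is odd, $a^{-1}x$ contains $(10)^{W-1}1$.*

*(b) If it is not blocked, its depth is even in some $\rho^s x$.*

*Proof.* The map $a^{-1}$ replaces the coefficients of each block by their prefix sums. The coefficient at the right end of the gap and the next $W-1$ coefficients all become the depth modulo two. If this value is zero, they and the cells immediately to their right form $2W$ consecutive zeros. If it is one, they form the stated word. This proves (a).

For (b), suppose the depth is always odd. If all clusters are even, every odd gap has odd index, which gives type E.

Otherwise all marks keep moving. A depth greater than one would eventually decrease by exactly one, so the depth is always one. A cluster of size at least three would at some time begin just after the pointed gap, which is impossible. Lemma 2(c) now shows that $g_{1+2s}$ is odd for every $s$, which gives type O. □

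We also use three direct descriptions. Here a *run* is a maximal run of ones, a *lone one* is a run of length one, and a *pair* is a run of length two.

- The map $b$ extends each lone one by a cell to the left and deletes the second-to-last one of each longer run. The map $b'$ is its mirror image.
- The map $b^2$ flips exactly the cells followed by 1010 or 1110. This follows from Lemma 1 by complementation, since $(1+X)^2=1+X^2$.
- The map $F=b'b$ moves lone ones one cell left and pairs one cell right, as long as no runs fuse in either half-step. A fusion creates 111.

For a finite word $u$, let $\langle u\rangle$ be the necklace obtained by padding $u$ with zeros.

### A.2 Proof of Theorem 1: transitivity

Let $\mathcal O$ be an orbit of $G$, and let $J$ be the greatest gap width in $\mathcal O$. Call a member *top* if it has a gap of width $J$. We point at such a gap, which is blocked by Lemma 3. "Begins" and "ends" refer to the word read from the right end of the pointed gap around to its left end. We show that $\langle1\rangle\in\mathcal O$.

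**Step 1: the longest gap in $\mathcal O$ is odd.** Suppose a gap of length $2J$ occurs. We claim that every $x\in\mathcal O$ pointed at such a gap begins with 100 and ends with 001.

The first run is not a pair, since $b$ would lengthen the gap. The same holds for the last run, using $b'$. If the first run has length at least three, $b$ shortens it by two and preserves the gap. Repeating this produces a word beginning with 101. By reflection, it therefore suffices to exclude words beginning with 101.

Such a word has type E, so it has no 111, begins with 1010, and ends with a lone one. If $J=1$, every run follows a longest gap, so there are no pairs. The state then alternates, which is impossible for odd $n$. If $J\ge2$, then $bx$ has pointed gap $2J-1$, begins with 1111 and ends with 11. Thus $b'bx$ is top and begins with 1011. It has $g_1=2$ and $g_2=1$, so it is not blocked. This contradiction proves the claim.

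Now $bx$ has pointed gap $2J-1$, begins with 11 and ends with 011. It must have type O. If it had an even gap, Lemma 2(c) would move that parity to $g_0$ while keeping $g_1=1$, contrary to the claim. Hence all gaps of $bx$ are odd.

In particular, $bx$ has no 101, so $x$ has no 111. The map $b$ therefore changes the length of each maximal string of zeros in $x$ by one. All these strings have odd length in $x$.

Since $bx$ ends with 011, the state $Fx$ again has a gap of length $2J$. The conclusions above thus apply to every $F^jx$. If $bx$ had a run of length at least three, the even string of zeros after it would survive unchanged in $Fx$, which is impossible. So no fusion ever occurs under iteration of $F$.

However, $x$ contains a lone one. It also contains a pair, since otherwise all gaps would be even. These travel in opposite directions and must meet, a contradiction.

**Step 2: all gaps of a top state are odd and at least three.** By Step 1, a top state $x$ has $g_0=2J-1\ge3$ and type O. All its gaps are odd, since otherwise Lemma 2(c) would produce a gap of length $2J$.

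The first run is a lone one. Otherwise $b$ would lengthen the gap or produce a top state containing 101. Hence $x$ begins with 100, and by reflection it ends with 001. It follows that $b^2x$ and $Fx$ are top.

If $x$ had a run of length at least three, $b^2$ would flip the cell before its last three ones and create an even gap. Thus top states contain no 111.

Consequently no fusion occurs under iteration of $F$. In the first half-step, runs start at least two zeros apart. In the second, a fusion would put 111 in a top state. Since $x$ contains a lone one, it cannot contain a pair.

**Step 3: a forbidden pattern.** We claim the following.

$(*)$ *No $y\in\mathcal O$ has a pointed gap of length at least $2J-3$, begins or ends with 101, and has two consecutive odd gaps.*

Such a pointed gap would have neither type O nor type E. By Lemma 3, $\rho^sy=ax'$ for some top $x'$. By Step 2, the gaps of $ax'$ are alternately 2 and odd. Thus $\rho$ fixes $ax'$, and $y=ax'$ has no consecutive odd gaps. This proves $(*)$.

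**Step 4: all gaps of a top state are equal.** Suppose a top state $x$ has smallest gap $g<2J-1$.

If $g=3$, the runs of $\theta x$ have lengths divisible by three, and one has length at least six. Then $b\theta x$ has pointed gap $2J-3$, ends with 101 and contains 111. This contradicts $(*)$.

Let $g\ge5$, and call gaps of length $g$ *short*. For a one at position $p$, let $\alpha_p$ and $\beta_p$ indicate whether the gaps before and after it are short. After reflecting if necessary, assume $\beta_{\rm first}\le\alpha_{\rm last}$. Put $j=(g-5)/2$.

In $F^{j+1}ax$, each original one at $p$ has become a lone one at $p-3-j$ and a pair at $p-1+j,\ p+j$. Across each short gap, the approaching pair and lone one form 1101. The map $b^2$ changes these occurrences to 0101 and changes nothing else. We compute

$$y=F^{-j-1}b^2F^{j+1}ax\in\mathcal O.$$

For $g\ge7$, the state $y$ is obtained from $x$ by these replacements.

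| $(\alpha_p,\beta_p)$ | Word replacing the one at $p$ | Cells |
|---|---|---|
| $(0,0)$ | 101 | $[p-2,p]$ |
| $(0,1)$ | 1111 | $[p-3,p]$ |
| $(1,0)$ | 1111 | $[p-4,p-1]$ |
| $(1,1)$ | 1011 | $[p-3,p]$ |

Indeed, $F$ turns each listed word into a lone one at $p-3-\alpha_p$ and a pair ending at $p+\beta_p$. The particles facing a short gap are thus one step ahead. After $j-1$ further steps they form 1101, which $F$ sends to 0101.

For $g=5$, a one with no adjacent short gap again becomes 101 on $[p-2,p]$. A maximal chain of $\ell\ge2$ ones joined by short gaps, from $p$ to $p'$, is replaced on $[p-3,p'-1]$ by

$$01011111\quad(\ell=2),\qquad 111101(01101)^{\ell-3}0011111\quad(\ell\ge3).$$

In both cases $F$ gives $(10010)^{\ell-1}1011$ on $[p-3,p']$, which agrees with $b^2Fax$.

For every $g\ge5$, the state $y$ contains 111. Its pointed gap has length at least

$$2J-3-\beta_{\rm first}+\alpha_{\rm last}\ge2J-3.$$

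If $y$ begins or ends with 101, it contradicts $(*)$. Otherwise it begins and ends with 1111, and its pointed gap has length exactly $2J-3$. Then $by$ has the same odd gap, begins with 11 and ends with 101. This also contradicts $(*)$.

All gaps of $x$ are therefore equal and at least three. Since $n$ is prime, $x=\langle1\rangle$. Hence $G$ is transitive. □

### A.3 Proof of Theorem 1: primitivity

Let $\sim$ be a $G$-invariant equivalence relation with more than one class. Let $C$ be the class of $\langle1\rangle$. We show that $C$ is a singleton. We repeatedly use the fact that an element fixing a necklace preserves its class.

Put $m=(n-1)/2$, and let $k$ be the largest power of two not exceeding $m$. Then $n\le4k-1$. The map $A=a^k$ multiplies block polynomials by $1+X^k$. It fixes every state whose blocks all have order less than $k$.

**Step 1: $\langle1\rangle\not\sim\langle11\rangle$.** Suppose otherwise. Then $b$ and $b'$ preserve $C$. The class $E=aC=a'C$ contains $\langle101\rangle$, $\langle1011\rangle$ and $\langle1101\rangle$. The map $b$ has the cycle

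$$\langle101\rangle\to\langle1111\rangle\to\langle1101\rangle\to\langle111\rangle\to\langle101\rangle.$$

Hence $b^2E=E$, and $bE$ contains $\langle1111\rangle$ and $\langle111\rangle$. The map $\rho$ preserves $E$ and $bE$, because it fixes $\langle101\rangle$ and $\langle111\rangle$. The map $F$ preserves $E$, because $F\langle101\rangle=\langle1011\rangle$. Therefore $E$ contains

$$b\rho\langle1111\rangle=b\langle11011\rangle=\langle1001\rangle,\qquad \rho F\langle1011\rangle=\rho\langle100011\rangle=\langle100101\rangle.$$

But $b^2a\langle1001\rangle=b^2\langle101101\rangle=\langle100101\rangle$. Thus $aE=E=aC$, so $E=C$. Also $\theta\langle1\rangle=\langle111\rangle\in bE=C$. Every generator now preserves $C$, contradicting transitivity.

**Step 2: $A$ preserves neither $bC$ nor $C$.** Note that $bC$ is the class of $\langle11\rangle$, whose block polynomial is $1+X^m$. If $k=m$, then $A$ exchanges $\langle1\rangle$ and $\langle11\rangle$, and Step 1 applies. Assume $k<m$.

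We have
$$A\langle11\rangle=\langle10^{2k-1}11\rangle=F^{k-1}\langle1011\rangle,$$
and $F$ fixes $\langle11\rangle$. If $A$ preserves $bC$, then $\langle11\rangle\sim\langle1011\rangle=a\langle11\rangle$. So $a$ and $a'=\rho a$ preserve $bC$, and $\langle11\rangle\sim\langle1101\rangle$. Applying $b^{-2}$ gives $\langle11\rangle\sim\langle101\rangle=a\langle1\rangle$. Applying $a^{-1}$ contradicts Step 1.

If $A$ preserves $C$, then $bA\langle1\rangle\in bC$. This necklace has gaps $1,\ 2k-1,\ 1,\ n-2k-1$. Its blocks have orders $0$, $k-1$ and $m-k$, all less than $k$. It is fixed by $A$, so $A$ preserves $bC$, which was just excluded.

**Step 3: a normal form.** Put $D=C\cup bC$ and $H=\langle b,b'\rangle$. Both generators of $H$ exchange the distinct classes $C$ and $bC$.

By Step 2, every member of $D$ has a block of order at least $k$. It therefore has a *track*: an arc of $2k-1$ cells whose odd-numbered cells are zero.

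In any $H$-orbit within $D$, choose $y^*$ whose complement has a gap of greatest width. Its longest run is within one of the longest run in that orbit. By the complemented Lemma 3, this gap of the complement is blocked.

Suppose it has type E. Then $y^*$ contains no 000, so its track alternates. The states $by^*$ and $b^2y^*$ consequently share an arc of $2k-4$ ones. Their tracks lie in the remaining arc of at most $2k+3$ cells, so they overlap in at least $2k-5$ cells.

A one in a track is lone, and $b$ turns it into 11. Hence $by^*$ vanishes on this overlap, except possibly at its first cell. Under $b$, every one survives or is immediately followed by a surviving one. So $y^*$ also contains a long string of zeros, a contradiction.

The complement therefore has type O. This means that any two odd runs of $y^*$ are separated by an even number of zeros. In particular:

- the track of $y^*$ contains at most one one;
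- no two odd runs of $y^*$ are separated by a single zero.

Define the *mass* $M(x)=\sum\lceil\ell/2\rceil$, where $\ell$ ranges over the run lengths of $x$. It equals $(n-w(\bar x))/2$, where $\bar x$ is the complement, so $H$ preserves it. A run and its preceding zero occupy at least $2\lceil\ell/2\rceil$ cells, and at most $2k$ cells lie outside the track. Hence

$$M(y)\le k+1\qquad\text{for all }y\in D.\tag{1}$$

**Step 4: no member of $C$ contains 11.** All $O(1)$ terms in this step are absolute constants. Suppose $y\in C$ contains 11, and take $y^*$ in its $H$-orbit.

Let $u$ be whichever of $y^*$ and $by^*$ lies in $C$. At least one of $u$ and $b^2u$ contains 11. Otherwise $u$ contains neither 11 nor 101, so its $H$-orbit is $\{u,bu\}$ and $y=u$, a contradiction. Let $v\in\{u,b^2u\}\subset C$ contain 11. It arises from $y^*$ by at most three applications of $b$, so constant arcs of $y^*$ lose only $O(1)$ cells.

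By Step 3, $av$ has a gap of width at least $k/2-O(1)$. It also has an odd cluster, because $v$ contains 11. By Lemma 2(a), choose $s$ so that this gap has depth one in $\rho^sav$. Set

$$y^+=b^2a^{-1}\rho^sav.$$

The map applied to $v$ fixes $\langle1\rangle$, so $y^+\in C$.

By Lemma 3(a), the state $a^{-1}\rho^sav$ contains an alternating arc with at least $k/2-O(1)$ unmarked lone ones. It also has $w(v)$ marks, each contributing at least one half to its mass. Thus $y^+$ has a run of length at least $k-O(1)$, and

$$M(y^+)\ge \frac k2+\frac{w(v)}2-O(1).\tag{2}$$

Since $y^+$ contains 11, the construction can be repeated.

In the second round, $v$ has a run of length at least $k-O(1)$. So $w(v)\ge k-O(1)$, and (2) gives mass at least $k-O(1)$.

In the third round, $y^*$ therefore meets (1) up to $O(1)$. In the count proving (1), each even run wastes a cell, as does each zero outside the track that is not followed by a one. There are only $O(1)$ such cells. Since two odd runs cannot be separated by a single zero, $y^*$ has $O(1)$ runs. These contain at least $2k-O(1)$ ones, so $w(v)\ge2k-O(1)$.

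Now (2) gives mass at least $3k/2-O(1)$, contradicting (1) for large $n$.

**Step 5: $C$ is a singleton.** Let $y\in C$. Neither $y$ nor $b^2y$ contains 11, so all gaps of $y$ are at least three. The state $by$ consists of pairs, so its track is all zeros. Hence $y$ has a gap of length at least $2k+1$. Point at this gap.

The map $\theta^{-1}\rho\theta$ fixes $\langle1\rangle$, so $\rho\theta y=\theta y'$ for some $y'\in C$. On members of $C$, the map $\theta$ replaces each gap $d$ by the gaps $d-2,1,1$. Thus both $\theta y$ and $\rho\theta y$ have $g_j=1$ whenever $3\nmid j$. By Lemma 2(c), an even gap of $y$ would give an even gap of $\rho\theta y$ at an index congruent to $1$ modulo $3$. So all gaps of every member of $C$ are odd, and all their block polynomials equal $1$.

Suppose $y\ne\langle1\rangle$. It has at least three blocks, whose orders sum to at most $2k-2$. One order is at least $k$. Let $t$ be one more than the smallest order, so that $t\le k/2$.

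The state $a^ty$ has a pointed gap of length at least $2t+1$. It also has an odd cluster, with polynomial $(1+X)^t+X^t$. Choose $s$ so that the pointed gap has depth one in $\rho^sa^ty$. Its length is still at least $2t+1$.

The only cluster of $a^t\langle1\rangle$ is even, so $a^{-t}\rho^sa^t$ preserves $C$. Hence $\rho^sa^ty=a^ty''$ for some $y''\in C$.

In $a^ty''$, ones of the same cluster are at distance at most $2t$. The pointed gap therefore lies at the start of a block, and that block has order at least $t$. Its polynomial is the untruncated $(1+X)^t$, which has an even number of terms. The depth is thus even, a contradiction. Hence $G$ is primitive. □

### A.4 Completion of the proof of Theorem 1

We use two published results.

- A primitive group of degree $N$ that does not contain the alternating group has no nonidentity element moving fewer than $(\sqrt N-1)/2$ points. This combines Babai (1981) with Bochert's bound for doubly transitive groups; see Dixon & Mortimer (1996, Sections 5.3 and 5.4).
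- If a generating set of $\mathrm{Alt}(N)$ or $\mathrm{Sym}(N)$ contains a nonidentity element moving at most $N/4$ points, its Cayley graph has diameter $N^{O(1)}$ (Babai et al., 2004).

For large $n$, the prime number theorem gives a prime $q\in[0.9n,n-4]$. Consider the necklace with the $q$ gaps

$$2,1,2,1,1,\ldots,1,\ n-q-1.$$

Its clusters have size at most two, its parity sequence is nonconstant, and only its last gap has width greater than one. By Lemma 2(c), its $\rho$-orbit has length $q$. So some power $\sigma$ of $\rho$ has order $q$.

By Lemma 2(a), every necklace moved by $\sigma$ satisfies $q\mid wr$, and hence $r\ge q$. There are at most

$$\sum_{j\le0.1n}\binom nj\le2^{0.47n}<\frac{\sqrt N-1}{2}$$

such necklaces for large $n$. Thus $G\supseteq\mathrm{Alt}(\Omega)$.

The order of $\rho$ divides $\operatorname{lcm}(1,\ldots,n)^2=2^{O(n)}$. The maps $a,a',b,b'$ have order at most $n$ by Lemma 1. The map $\theta$ is a unit of a ring with $2^n$ elements, so its order is at most $2^n$. Hence $\sigma^{\pm1}$ and all inverse generators have schedules of length $2^{O(n)}$. Apply the diameter bound to the five generators together with $\sigma$. □

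### A.5 Proof of Proposition 1

We use the standard list of the 30 atoms that are surjective on the infinite line (Hedlund, 1969; Wolfram, 2002). Up to rotation, reflection and complementing the output, they have the form $x_i+\phi(x_{i+1},x_{i+2})$ with $\phi(0,0)=0$.

Every other atom is *erasing*, by the Garden-of-Eden theorem (Myhill, 1963). That is, there are distinct words $u,v$ of equal length such that replacing $u$ by $v$ never changes the image. Since there are finitely many atoms, these lengths are bounded.

A surjective atom with $\phi(1,1)=1$ merges the two constant states. The remaining surjective atoms are versions of the identity, $\theta$, $a$ and $b$.

Suppose a schedule executes a teacher $h$ with $h(0^n)=0$ and $h(1^n)=1$. Let $f$ be its first atom that is not injective on necklaces, and let $\pi$ be the preceding composition. Then $h\circ\pi^{-1}$ must be constant on the fibers of $f$. The bijection $\pi$ never increases least periods, so it preserves them. In particular, $f$ cannot merge the constants.

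**Odd composite $n$.** Let $h=1$ on $1^n$ and on states of least period $n$, and let $h=0$ elsewhere. On nonconstant states, $h\circ\pi^{-1}=h$.

If $f$ is not erasing, it is a version of $\theta$ and $3\mid n$. It merges $(011)^{n/3}$ with $0^n$ and $(001)^{n/3}$ with $1^n$. One of these mergers joins different decisions.

If $f$ is erasing, choose a proper divisor $d\ge\sqrt n$ of $n$. The state $(1u10^{d-|u|-2})^{n/d}$ has decision zero. Replacing one displayed $u$ by $v$ gives a state of least period $n$, because the long strings of zeros delimit the copies and exactly one copy differs. This state has decision one and the same image. Both cases are contradictory.

**Even $n$.** On states vanishing at all odd positions, $a$ is unchanged when all even positions are flipped. So the image of each version of $a$ or $b$ omits at least $2^{n/2-1}$ states. Erasing atoms omit a constant fraction of states, as does $\theta$ when $3\mid n$.

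Thus $f$ omits at least $\Delta=2^{n/2-1}/n$ necklaces. Moreover, all atoms preceding $f$ are affine, leaving at most $2^{n+1}$ possibilities for $\pi$.

Choose $h$ independently and uniformly on the nonconstant necklaces. For fixed $\pi$ and $f$, the probability that $h\circ\pi^{-1}$ is constant on all fibers is at most $4\cdot2^{-\Delta}$. Since $256\cdot2^{n+1}\cdot4\cdot2^{-\Delta}<1$ for large $n$, some teacher is not executable. □

### A.6 Proofs of Theorem 2 and Corollary 1

By Proposition 1, it remains to treat large prime $n$.

**Fibers of rule 184.** This rule, denoted $\tau$, replaces every 10 by 01. It preserves the number of ones, so it maps $\Omega$ into itself. A preimage is determined by which occurrences of 01 in the image came from swaps. Hence fibers have size at most $2^{n/2}$.

A one that did not move is followed by another one within two cells of the image. So each necklace with all gaps at least three has exactly one preimage. There are at least $1.46^n$ such necklaces for large $n$, because compositions into parts at least three grow at the rate $\lambda>1.465$ given by $\lambda^3=\lambda^2+1$. Also $\tau\langle111\rangle=\tau\langle1011\rangle$.

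It follows that every integer $s\in[N/2,N]$ is the size of a union of fibers containing $\langle111\rangle$ and $\langle1011\rangle$. Start with their fiber, add other nonsingleton fibers while they fit, and finish with singletons.

**Merging.** Fix $h$. Complementing at the end with rule 51 if needed, assume $h(0^n)=0$. Color each necklace by $h$. We extend a schedule that fixes the constants, maps $\Omega$ into $\Omega$, and never merges different colors. Call a necklace *occupied* if it lies in the current image of $\Omega$, and give it the inherited color.

Suppose some color occupies at least two necklaces. We can choose such a color so that its necklaces, together with the unoccupied ones, form a set $U$ of size at least $N/2$.

By Theorem 1, send $U$ onto a union of fibers as above, with two occupied necklaces going to $\langle111\rangle$ and $\langle1011\rangle$. Exchanging these two targets if necessary makes the permutation even. Now apply $\tau$. Different colors stay apart, and the number of occupied necklaces decreases. After fewer than $N$ rounds, each color occupies at most one necklace.

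**Consensus.** If $h(1^n)=0$, move the occupied necklaces into $\{\langle1\rangle,\langle11\rangle\}$ and apply rule 60, which is $x_{i-1}+x_i$. This sends both constants to $0^n$ and keeps the occupied necklaces distinct and nonconstant.

In either case, next send the necklace of color zero, if present, to $\langle1\rangle$. Send the necklace of color one, if present, to its complement. Local majority, rule 232, now gives the correct consensus from every initial state.

The total length is $N\cdot2^{O(n)}=2^{O(n)}$. Conversely, there are $2^{N+2}$ teachers. Since the identity is an atom, schedules of length at most $t$ realize at most $256^t$ maps. Some teacher therefore needs $t\ge N/8$.

For Corollary 1, execute the decision of greater conditional expected utility, breaking ties toward zero. This teacher is rotation invariant. □

### A.7 Proof of Theorem 3

**Control of rotations.** Let $\widetilde G$ be the group on nonconstant states generated by $a,a',b,b',\theta$ and rotation. Its elements are realized by schedules. The kernel $K$ of its action on $\Omega$ rotates each necklace separately. It is thus an $\mathrm{Alt}(\Omega)$-invariant subspace of $\mathbb F_n^{\Omega}$.

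Suppose all vectors in $K$ are constant. On the stabilizer of $\langle1\rangle$ and $\langle11\rangle$, the difference between their two rotations is a homomorphism to $\mathbb Z_n$ that vanishes on $K$. It factors through $\mathrm{Alt}(N-2)$ or $\mathrm{Sym}(N-2)$, so it is trivial. But $F$ rotates these two necklaces by one cell in opposite directions, a contradiction.

So $K$ contains a nonconstant vector. Subtracting its image under a suitable three-cycle gives a nonzero vector supported on at most three points. Repeat with a three-cycle that meets this support in one point. The result is a nonzero multiple of a difference of two coordinate vectors. Hence $K$ contains all vectors with sum zero.

Consequently, every equivariant injection into the nonconstant states, defined on at most $N-2$ nonconstant necklaces, extends to an element of $\widetilde G$. The unused necklaces correct the parity of the permutation and the sum of the rotations.

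**An almost injective atom.** Let $\kappa(x)_i=x_i+x_{i+1}x_{i+2}$, which is rule 120 up to rotation. Preimages of $y$ satisfy $x_i=y_i+x_{i+1}x_{i+2}$, so there are at most four.

Reading an occurrence of 0100 in $y$ from right to left successively restricts $(x_i,x_{i+1})$ to

$$\{00,01,11\},\quad\{00,11\},\quad\{10,01\},\quad\{01,00\}.$$

One further step leaves a single possibility. Thus such a state $y$ has at most one preimage.

Let $B\subset\Omega$ consist of the necklaces whose image avoids 0100. Then

$$|B|\le4\cdot2^n(15/16)^{\lfloor n/4\rfloor}.$$

States outside $B$ have nonconstant images and collide with no other state. Within $B$, the necklace $\langle11\rangle$ and the necklace with a single zero both map to $\langle111\rangle$. Fix representatives $z,z'$ of these two necklaces with $\kappa z=\kappa z'$.

**The schedule.** Discard the $|B|+2$ necklaces of least $\mu$-probability. Their total probability is at most $(|B|+2)/N\le2^{-cn}$ for an absolute $c>0$. Let $S$ be the set of remaining states.

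We maintain a schedule $\pi$, initially empty, such that $\pi(S)$ contains no constant state and $T=T'\circ\pi$ on $S$ for an equivariant map $T'$ on $\pi(S)$.

Suppose $T'(u)=T'(u')$ with $u\ne u'$. Rotation acts freely on nonconstant outputs, so $u$ and $u'$ lie in different necklaces. Use $\widetilde G$ to send them to $z$ and $z'$, and to send every other occupied necklace outside $B$. Applying $\kappa$ then merges only the corresponding rotations of $z$ and $z'$. The invariant is preserved and fewer necklaces are occupied.

Eventually $T'$ is injective. It then extends to an element of $\widetilde G$, and appending that element gives a schedule equal to $T$ on $S$. □

## B Limitations

The results concern oriented rings on which each agent's action becomes its next state. In the benchmark used by Anonymous (2027), actions pass through an additional environment transition, which we do not analyze. The size threshold is not computed, so small rings remain unclassified. Schedules depend on $n$ and the teacher, and in Theorem 3 also on the input distribution. Exponential length is necessary in the worst case, and we do not determine which teachers have polynomial-length schedules.
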